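\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Minimax Regret of Linear Bandits on All $\ell_p$ Balls,\\ and the Action Spaces on Which It Is $d\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LS} leave open how the minimax regret of a stochastic linear bandit depends on its action space. \citet{BG} state a lower bound of order $d\sqrt n$ for every $\ell_p$ ball with $1<p<\infty$. We determine the minimax regret on $\ell_p$ balls up to universal constants, simultaneously for all $1\le p\le\infty$, all dimensions $d\ge2$ and all horizons $n$. For fixed $p<2$ it has order $\min\{n,d^{3/2-1/p}\sqrt n\}$, so the earlier bound fails in this range. For arbitrary compact action spaces, we give a geometric condition that is necessary and sufficient for the rate $d\sqrt n$.
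\end{abstract}

\section{Introduction}

The worst case of stochastic linear bandits over all action spaces is understood. Regret of order $d\sqrt n$ is unavoidable on the cube and on the Euclidean ball \citep{RT,LS}, and it is the minimax rate on ellipsoids \citep{ZHC}. \citet{Wang} and \citet{Gop} recently showed that it is attainable on every compact set with no logarithmic factor. Less is known about individual action spaces. \citet{BG} state the lower bound $d\sqrt n/(16\sqrt3)$ for all $\ell_p$ balls with $1<p<\infty$ and anticipate an extension to convex bodies, but their argument needs $p\ge2$. For $1<p\le2$, bounds of order $\sqrt{dn}$, up to logarithmic and variance factors, are known for adversarial losses \citep{BCL} and for noise in the parameter \citep{EPM}. Neither of those models has noise added to the observation, and those rates do not carry over.

In this article we find the minimax regret on every $\ell_p$ ball, with upper and lower bounds whose ratio does not depend on $p$, $d$ or $n$. The new range is $1<p<2$, including the whole transition to the multi-armed rate $\sqrt{dn}$ at $p=1$. We also answer the question about convex bodies by characterizing the action spaces on which a lower bound of order $d\sqrt n$ holds.

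Our general upper bound builds on the gap-weighted experimental designs of \citet{WKJ}. To avoid logarithmic losses we use the idea of \citet{Wang} of letting later phases fail with larger probability. Our general lower bound uses a Gaussian prior, as \citet{RT} did on the sphere, together with a variant of the design of \citet{KW}.

\section{Key Results}

Let $d\ge2$, and let $\cX\subset\Real^d$ be compact and span $\Real^d$. In round $t$ the learner picks $x_t\in\cX$ and observes $x_t^\top\theta$ plus independent standard Gaussian noise. Write
\[
h(\theta)=\max_{x\in\cX}x^\top\theta,\qquad
\Delta_\theta(x)=h(\theta)-x^\top\theta,\qquad
\cR_n(\theta)=\E_\theta\sum_{t=1}^n\Delta_\theta(x_t).
\]
Mean rewards lie in $[-1,1]$. Thus the parameter set and the minimax regret are
\[
\Theta=\Big\{\theta:\max_{x\in\cX}|x^\top\theta|\le1\Big\},\qquad
\cR_n^*(\cX)=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\cR_n(\theta).
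\]
Policies know $n$ and may randomize. Always $\cR_n^*\le2n$. Invertible linear maps of $\cX$ do not change $\cR_n^*$, so among $\ell_p$ balls it suffices to consider the unit ball $B_p^d$. There $h(\theta)=\norm{\theta}_q$, where $1/p+1/q=1$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and $g\sim N(0,I_d)$.

\begin{theorem}
\label{thm:main}
Let $1\le p\le2$, and put $L=\min\{q,2+\log d\}$ and $W=d^{1/2+1/q}\sqrt L$. For all $d\ge2$ and $n\ge1$,
\begin{equation}
\label{eq:main}
\cR_n^*(B_p^d)\asymp\min\bigg\{n,\ \sqrt{dn}+\frac nq\log\Big(1+\frac{qW}{\sqrt n}\Big)\bigg\},
\end{equation}
where the term containing the logarithm is $0$ when $p=1$. For $2\le p\le\infty$ we have $\cR_n^*(B_p^d)\asymp\min\{n,d\sqrt n\}$.
\end{theorem}

The orders for $p=1$ and $p\ge2$ are essentially known from the works cited above and are included for completeness.

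For the second result, a \emph{design} is a finitely supported probability measure $\lambda$ on $\cX$ for which $V_\lambda=\int xx^\top d\lambda$ is invertible. Define
\begin{equation}
\label{eq:gamma}
\gamma(\phi)=\inf_\lambda\Big\{\int\Delta_\phi\,d\lambda+\E\,h\big(\phi+V_\lambda^{-1/2}g\big)-h(\phi)\Big\},\qquad
\Gamma_n=\sup_{\phi\in\sqrt n\,\Theta}\gamma(\phi).
\end{equation}
The integral is the cost of playing $\lambda$. The rest is a Gaussian width of $\cX$ localized around the actions optimal for $\phi$, and it is nonnegative by convexity of $h$. The unlocalized value $\gamma(0)$ is the width used in best-arm identification \citep{MXJ}. Lemma~\ref{lem:range} shows that $\sqrt{d/(2\pi)}\le\Gamma_n\le d$.

\begin{theorem}
\label{thm:general}
For every compact $\cX$ spanning $\Real^d$ and every $n\ge d^2$,
\[
c\Big(\frac{\Gamma_n}{d}\Big)^2\le\frac{\cR_n^*(\cX)}{d\sqrt n}\le C\,\frac{\Gamma_n}{d}.
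\]
The upper bound holds for all $n\ge1$. In particular, along any family of problems with $n\ge d^2$, the minimax regret has order $d\sqrt n$ if and only if $\Gamma_n$ has order $d$.
\end{theorem}

We first prove Theorem~\ref{thm:main}, using Theorem~\ref{thm:general}, and then prove Theorem~\ref{thm:general}. The lemmas are in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p\le2$ until the last step. When $p>1$, put $u=qW/\sqrt n$.

\medskip\noindent\emph{Step 1: the upper bound.}
On $K$ arms with gaps $\Delta_a$ and standard Gaussian noise, the policy MOSS of \citet{AB} has regret at most $39\sqrt{Kt}+\sum_a\Delta_a$ at horizon $t$ \citep[Theorem 9.1]{LS}. Together with the trivial bound $2t$, this gives regret at most $C\sqrt{dt}$ on $\cX_1=\{\pm e_1,\dots,\pm e_d\}$, for every $t$. This proves the upper bound for $p=1$.

Let $p>1$. Theorem~\ref{thm:general} and Lemma~\ref{lem:width} give
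\begin{equation}
\label{eq:long}
\cR_t^*(B_p^d)\le CW\sqrt t\qquad\text{for all }t\ge1.
\end{equation}
If $u\le1$ we are done, because $W\sqrt n=nu/q\le(2n/q)\log(1+u)$.

If $u>1$, draw a set $S$ that contains each coordinate independently with probability $\alpha=u^{-2}$. Let $\cX_2$ be the set of points of $B_p^d$ supported on $S$. For $|S|\ge2$, the bound \eqref{eq:long} in dimension $|S|$ gives regret at most $CW\sqrt{|S|/d}\,\sqrt t$ on $\cX_2$, for every $t$. By Lemma~\ref{lem:union}, there is a policy whose regret relative to the best action in $\cX_1\cup\cX_2$ is at most
\[
C\big(\sqrt d+W\sqrt{|S|/d}\big)\sqrt n.
\]
For $|S|\le1$, MOSS alone achieves this. The best action in the union has mean reward $\max\{\norm{\theta}_\infty,\norm{\theta_S}_q\}$. We average over $S$, using $\E\sqrt{|S|/d}\le\sqrt\alpha$ and Lemma~\ref{lem:sample}:
\[
\cR_n(\theta)\le C\sqrt{dn}+CW\sqrt{\alpha n}+\frac nq\log\frac2\alpha
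=C\sqrt{dn}+\frac nq\big(C+\log(2u^2)\big).
\]
Since $u>1$, the last term is at most $C(n/q)\log(1+u)$.

\medskip\noindent\emph{Step 2: the multi-armed lower bound.}
This step is the standard argument. Fix a policy. Since $\norm{x_t}_2\le1$, some coordinate $i$ has $\E_0\sum_tx_{ti}^2\le n/d$. Choose a sign $\sigma$ so that $F=\frac\sigma n\sum_tx_{ti}\in[-1,1]$ has $\E_0F\le0$. Let $\theta=\sigma\delta e_i$ with $\delta=\frac12\min\{1,\sqrt{d/n}\}$. Then $\KL(\Prob_0\|\Prob_\theta)\le\delta^2n/(2d)\le1/8$, and Pinsker's inequality gives $\E_\theta F\le1/2$. Hence
\begin{equation}
\label{eq:mab}
\cR_n(\theta)=n\delta(1-\E_\theta F)\ge\tfrac14\min\{n,\sqrt{dn}\}.
\end{equation}

\medskip\noindent\emph{Step 3: a prior for the logarithmic term.}
Let $p>1$, and set
\[
s=\min\{q,2+\log(1+u)\},\qquad\beta=\frac sq\in\Big[\frac2q,1\Big],\qquad r=\frac{\min\{1,u\}}{400}.
\]
Draw $\theta_i=rd^{-1/q}(1+\beta\xi_i)$, where the $\xi_i$ are independent uniform signs. Then $\norm{\theta}_q\le2r\le1$. Fix a policy and let $\bar\cR$ be its regret averaged over this prior. In Steps 3 to 5, expectations include the prior. We will show that
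\begin{equation}
\label{eq:goal}
\bar\cR\ge nr\beta/18.
\end{equation}

To bound the optimal reward from below, form $\lfloor d/2\rfloor$ disjoint pairs of coordinates and build an action as follows. On a pair with different signs, put $(2/d)^{1/p}$ on the coordinate with $\xi_i=1$ and $0$ on the other. On every remaining coordinate put $d^{-1/p}$. This action has $\ell_p$ norm one. A pair with different signs earns
\[
\frac{2r}d(1+\beta)2^{-1/q}\ge\frac{2r}d\,2^{\beta/2}\ge\frac{2r}d\Big(1+\frac\beta3\Big),
\]
because $1+\beta\ge2^\beta$ and $1/q\le\beta/2$. On average, a pair with equal signs earns $2r/d$ and an unpaired coordinate earns $r/d$. Each pair has different signs with probability $1/2$, and $\lfloor d/2\rfloor\ge d/3$. Therefore
\begin{equation}
\label{eq:oracle}
\E\norm{\theta}_q\ge r(1+\beta/9).
\end{equation}

\medskip\noindent\emph{Step 4: informative actions are expensive.}
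We may assume $\bar\cR\le nr\beta$, as otherwise \eqref{eq:goal} holds. Let $D(x)=1-d^{-1/q}\norm{x}_1$, which lies in $[0,1]$ for $x\in B_p^d$. Then
\[
x^\top\theta\le r(1+\beta)(1-D(x))\le r(1+\beta-D(x)).
\]
With \eqref{eq:oracle} this gives $\bar\cR\ge r\sum_t(\E D(x_t)-\beta)$, and so $\sum_t\E D(x_t)\le2n\beta$. By Lemma~\ref{lem:cost} and $s\ge2$,
\begin{equation}
\label{eq:budget}
\sum_{t=1}^n\E\norm{x_t}_2^2\le\frac{20n}L(1+2s)\le\frac{50ns}L.
\end{equation}

\medskip\noindent\emph{Step 5: the reward of the learner.}
Fix $t$. Let $H$ be the history up to and including $x_t$, and let $m_i=\E[\xi_i\mid H]$. Let $\theta^{(i)}$ be $\theta$ with $\xi_i$ replaced by $0$. Writing $I$ for mutual information,
\[
\E m_i^2\le2I(\xi_i;H)\le2I(\xi_i;H\mid\xi_{-i})
\le2\,\E\,\KL(\Prob_\theta\|\Prob_{\theta^{(i)}})
=r^2\beta^2d^{-2/q}\sum_{\tau=1}^n\E x_{\tau i}^2.
\]
The first inequality is Pinsker's, and the second uses independence of the signs. The third holds because mutual information is at most the average divergence to any fixed law, and $\theta^{(i)}$ depends only on $\xi_{-i}$. Now use \eqref{eq:budget}, the bound $r/u\le1/(200(1+u))\le e^{2-s}/200$, and $s^3e^{-s}\le27e^{-3}$:
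\[
\frac1d\sum_{i=1}^d\E m_i^2\le\frac{50s^3r^2}{u^2}\le\frac{s^3e^{4-2s}}{800}\le\frac{27e}{800}\,e^{-s}\le\frac{e^{-s}}9.
\]
For $|m|\le1$ we have $(1+\beta m)^q\le e^{sm}\le1+sm+e^sm^2$, and $\E m_i=0$. By the inequalities of H\"older and Jensen,
\[
\E\,x_t^\top\theta\le\E\norm{\E[\theta\mid H]}_q
\le r\Big(\frac1d\sum_{i=1}^d\E(1+\beta m_i)^q\Big)^{1/q}
\le r\Big(1+\frac19\Big)^{1/q}\le r\Big(1+\frac\beta{18}\Big).
\]
Subtracting this from \eqref{eq:oracle} and summing over $t$ proves \eqref{eq:goal}.

Considering $u\ge1$ and $u<1$ separately shows that $400r\beta\ge\min\{1,q^{-1}\log(1+u)\}$. Thus the larger of the bounds \eqref{eq:mab} and \eqref{eq:goal} is at least a constant times the right side of \eqref{eq:main}.

\medskip\noindent\emph{Step 6: the case $p\ge2$.}
The upper bound follows from Theorem~\ref{thm:general} and $\Gamma_n\le d$. The body $d^{1/p-1/2}B_p^d$ contains $d^{-1/2}[-1,1]^d$ and lies in $B_2^d$, whose volume is at most $(2\pi e/d)^{d/2}$. Lemma~\ref{lem:range} therefore gives $\Gamma_n\ge cd$, and Theorem~\ref{thm:general} gives $\cR_n^*\ge cd\sqrt n$ for $n\ge d^2$. For $n<d^2$, let $m=\lceil d^2/n\rceil\le2d^2/n$. Running a policy $m$ times shows that $m\cR_n^*\ge\cR_{mn}^*\ge cd^2$, so $\cR_n^*\ge cn/2$.
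\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: the lower bound.}
Fix a policy and $\phi\in\sqrt n\,\Theta$ with $\gamma(\phi)>0$. Put $\eta=\gamma(\phi)/(1730d)\le1/2$. Let $\lambda$ be the design that Lemma~\ref{lem:design} gives for $(\phi,\eta)$, and write $V=V_\lambda$. Draw
\[
\theta=\frac\eta{\sqrt n}\big(\phi+V^{-1/2}g\big),\qquad\text{and put}\qquad a_t=\frac\eta{\sqrt n}V^{-1/2}x_t,\qquad A=\sum_{t=1}^n\E\norm{a_t}_2^2.
\]
Up to a known shift, observation $t$ is $a_t^\top g$ plus noise. After $t$ rounds the posterior of $g$ is therefore Gaussian, with some mean $\mu_t$ and with covariance
\[
\Sigma_t=\Big(I_d+\sum_{\tau\le t}a_\tau a_\tau^\top\Big)^{-1}\succeq I_d-\sum_{\tau\le t}a_\tau a_\tau^\top.
\]
Hence $\E\norm{\mu_t}_2^2=d-\E\operatorname{tr}\Sigma_t\le A$. By the Cauchy--Schwarz inequality,
\[
\sum_t\E\,a_t^\top g=\sum_t\E\,a_t^\top\mu_{t-1}\le\sqrt n\,A=\frac{\eta^2}{\sqrt n}\sum_t\E\,x_t^\top V^{-1}x_t.
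\]
Using this, then Lemma~\ref{lem:design} and the definition of $\gamma$, we get
\begin{align*}
\E\,\cR_n(\theta)&\ge\frac\eta{\sqrt n}\sum_{t=1}^n\E\Big[h(\phi+V^{-1/2}g)-h(\phi)+\Delta_\phi(x_t)-\eta\,x_t^\top V^{-1}x_t\Big]\\
&\ge\eta\sqrt n\,\big(\gamma(\phi)-\eta d\big).
\end{align*}

It remains to remove the parameters outside $\Theta$. Let $Y=\frac\eta{\sqrt n}\max_x|x^\top V^{-1/2}g|$, so that $\max_x|x^\top\theta|\le\eta+Y$. Lemma~\ref{lem:design} gives $\eta\,x^\top V^{-1}x\le\eta d+2\sqrt n\le3\sqrt n$, and thus $Y^2\le3\eta\norm{g}_2^2/\sqrt n$. If $\theta\notin\Theta$, then $Y>1/2$ and
\[
\cR_n(\theta)\le2n(\eta+Y)\le4nY\le32nY^4.
\]
Since $\E\norm{g}_2^4\le3d^2$, these parameters contribute at most $864\eta^2d^2\le864\eta^2d\sqrt n$ to $\E\,\cR_n(\theta)$. It follows that
\[
\sup_{\theta\in\Theta}\cR_n(\theta)\ge\eta\sqrt n\,\big(\gamma(\phi)-865\eta d\big)=\frac{\gamma(\phi)^2\sqrt n}{3460\,d}.
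\]
Taking the supremum over $\phi$ proves the lower bound.

\medskip\noindent\emph{Step 2: the policy.}
Let $\eps=\Gamma_n/\sqrt n$. We must achieve regret $Cn\eps$, which is trivial if $\eps\ge1$. Otherwise let $\eps_j=2^j\eps$ and $n_j=4^{-j}n$, and let $J$ be the least integer with $\eps_J\ge2$. The policy runs phases $j=J,J-1,\dots,1$. It builds nonempty compact sets $\Theta=\Theta_J\supseteq\dots\supseteq\Theta_0$ such that
\begin{equation}
\label{eq:inv}
\Delta_{\theta'}(x)+\eps_j\le4\big(\Delta_{\theta''}(x)+\eps_j\big)\qquad\text{for all }\theta',\theta''\in\Theta_j,\ x\in\cX.
\end{equation}
This holds for $j=J$ because gaps are at most $2$. Let $\vartheta_j$ be the lexicographically first point of $\Theta_j$, and let $f_j=\Delta_{\vartheta_j}+\eps_j$.

In phase $j$, choose a design $\lambda$ for which the objective in \eqref{eq:gamma} at $\phi=\sqrt{n_j}\,\vartheta_j$ is less than $2\Gamma_n$. (By continuity and compactness, a fixed finite list of designs suffices for all $\phi\in\sqrt n\,\Theta$.) Put $Z=(n_jV_\lambda)^{-1/2}g$. Dividing the objective by $\sqrt{n_j}$ gives
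\begin{equation}
\label{eq:phase}
\int f_j\,d\lambda\le3\eps_j,\qquad\E\,h(\vartheta_j+Z)-h(\vartheta_j)\le2\eps_j.
\end{equation}
Lemma~\ref{lem:round} gives a measure $\nu$ with at most $4(d+1)$ atoms such that $\int xx^\top d\nu\succeq V_\lambda$ and $\int f_j\,d\nu\le27\eps_j$. Play each atom $x$ exactly $\lceil2^{j/2}n_j\nu(x)\rceil$ times, and let $\hat\theta$ be the least squares estimate from this phase. Set
\[
\Theta_{j-1}=\Big\{\theta'\in\Theta_j:\ \frac12\le\frac{\Delta_{\theta'}(x)+\eps_{j-1}}{\Delta_{\hat\theta}(x)+\eps_{j-1}}\le2\ \text{ for all }x\in\cX\Big\},
\]
or $\Theta_{j-1}=\{\vartheta_j\}$ if this set is empty. In both cases \eqref{eq:inv} holds at $j-1$.

After phase $1$, play an action optimal for $\vartheta_0$ for $n$ rounds. The actual policy stops at round $n$. Since gaps are nonnegative, it suffices to bound the regret of the full schedule.

\medskip\noindent\emph{Step 3: the probability of losing $\theta$.}
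Condition on the history before phase $j$, and suppose $\theta\in\Theta_j$. Let $x^*$ be optimal for $\vartheta_j$, and define
\[
N(z)=\max_{x\in\cX}\frac{|(x-x^*)^\top z|}{f_j(x)},\qquad
F(z)=\max_{x\in\cX}\big\{(x-x^*)^\top z-\Delta_{\vartheta_j}(x)\big\}\ge0.
\]
We have $N(z)\le1+(F(z)+F(-z))/\eps_j$ and $F(z)=h(\vartheta_j+z)-h(\vartheta_j)-z^\top x^*$. So \eqref{eq:phase} gives $\E N(Z)\le5$.

The error $\zeta=\hat\theta-\theta$ is a centered Gaussian vector whose covariance is dominated by that of $2^{-j/4}Z$. As $N$ is convex, $\E N(\zeta)\le5\cdot2^{-j/4}$. Every seminorm of a centered Gaussian vector satisfies $\E N^8\le C(\E N)^8$ \citep[Corollary 3.2]{LT}. Markov's inequality now gives
\[
\Prob\big(N(\zeta)>1/64\big)\le C4^{-j}.
\]
Suppose $N(\zeta)\le1/64$. By \eqref{eq:inv}, $f_j\le8(\Delta_\theta+\eps_{j-1})$. So $\psi(x)=(x-x^*)^\top\zeta$ satisfies $|\psi|\le(\Delta_\theta+\eps_{j-1})/8$. In the identity
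\[
\Delta_{\hat\theta}(x)-\Delta_\theta(x)=-\psi(x)+\max_{y\in\cX}\{\psi(y)-\Delta_\theta(y)\},
\]
the maximum then lies in $[-\eps_{j-1}/8,\eps_{j-1}/8]$. Hence $|\Delta_{\hat\theta}-\Delta_\theta|\le(\Delta_\theta+\eps_{j-1})/4$, which implies $\theta\in\Theta_{j-1}$.

\medskip\noindent\emph{Step 4: the regret.}
Let $k=\min\{j:\theta\in\Theta_j\}$. Step 3 gives $\Prob(k=j)\le C4^{-j}$ for $j\ge1$, so $\E2^k\le C$. Both $\theta$ and $\vartheta_j$ lie in $\Theta_{\max\{j,k\}}$, so \eqref{eq:inv} gives $\Delta_\theta\le2^{k+2}f_j$ for every $j$. The regret of phase $j$ is therefore at most
\[
2^{j/2}n_j\cdot2^{k+2}\cdot27\eps_j+8(d+1)=108\cdot2^k2^{-j/2}n\eps+8(d+1).
\]
The last $n$ rounds cost at most $2^{k+2}n\eps$. Summing, $\cR_n(\theta)\le Cn\eps+CdJ$. Finally, $J\le2^J\le4/\eps$ and $d\le2\pi\Gamma_n^2$, so $dJ\le8\pi n\eps$.
\end{proof}

\begin{remark}
For fixed $1<p<2$, \eqref{eq:main} equals $\min\{n,d^{3/2-1/p}\sqrt n\}$ up to factors depending only on $p$. The parameter in the theorem of \citet{BG} has norm tending to zero with $n$, so it lies in $\Theta$ for large $n$. That theorem is therefore false for each $1<p<2$ once $d$ is large. Its proof uses $\norm{x}_2^2\le d^{1-2/p}\norm{x}_p^2$, which fails at $x=e_1$ when $p<2$.
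\end{remark}

\begin{remark}
For $1<p\le2$ the regret has order $W\sqrt n$ once $n\ge q^2W^2$. If $\log d\le q<\infty$, this is $\sqrt{dn\log d}$, whereas the regret at $p=1$ has order $\sqrt{dn}$. Thus an arbitrarily small increase of $p$ above $1$ costs a factor of order $\sqrt{\log d}$ at long horizons. The logarithm in \eqref{eq:main} describes how this factor emerges as $n$ grows.
\end{remark}

\begin{remark}
Volume gives a simple test for the condition in Theorem~\ref{thm:general}. Suppose a convex body lies in a centered ellipsoid and fills a fraction $v^d$ of its volume. By Lemma~\ref{lem:range}, its minimax regret is at least $cv^2d\sqrt n$ for $n\ge d^2$. The body need not be symmetric, smooth or curved.
\end{remark}

\section{Conclusion}

The minimax regret on $\ell_p$ balls is now known up to universal constants, and the action spaces with regret of order $d\sqrt n$ are exactly those with $\Gamma_n$ of order $d$. For a general action space with $\Gamma_n$ much smaller than $d$, the two bounds in Theorem~\ref{thm:general} differ by a factor of order $d/\Gamma_n$. We do not determine the rate in that generality.

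\begin{thebibliography}{99}

\bibitem[Arora et~al.(2021)]{AMM}
R.~Arora, T.~V. Marinov and M.~Mohri. Corralling stochastic bandit algorithms. In \emph{AISTATS}, 2021.

\bibitem[Audibert and Bubeck(2009)]{AB}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Banerjee and Gopalan(2023)]{BG}
D.~Banerjee and A.~Gopalan. On the minimax regret for linear bandits in a wide variety of action spaces. arXiv:2301.03597, 2023.

\bibitem[Batson et~al.(2012)]{BSS}
J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[Bubeck et~al.(2018)]{BCL}
S.~Bubeck, M.~B. Cohen and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Ezer et~al.(2026)]{EPM}
D.~Ezer, A.~Peled-Cohen and Y.~Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

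\bibitem[Gopalan(2026)]{Gop}
A.~Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

\bibitem[Kiefer and Wolfowitz(1960)]{KW}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maiti et~al.(2026)]{MXJ}
A.~Maiti, Y.~Xu and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

\bibitem[Nelson(1973)]{Nel}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Pisier(1989)]{Pis}
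G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{RT}
P.~Rusmevichientong and J.~N. Tsitsiklis. Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 35(2):395--411, 2010.

\bibitem[Wagenmaker et~al.(2021)]{WKJ}
A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. In \emph{AISTATS}, 2021.

\bibitem[Wang(2026)]{Wang}
K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

\bibitem[Zhang et~al.(2025)]{ZHC}
R.~Zhang, H.~Hadiji and R.~Combes. Linear bandits on ellipsoids: minimax optimal algorithms. In \emph{COLT}, 2025.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Technical Lemmas for General Action Spaces}

The first lemma adds a cost term to the argument of \citet{KW}.

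\begin{lemma}[Design with costs]
\label{lem:design}
For every $\phi\in\Real^d$ and $\eta>0$ there is a design $\lambda$ such that
\[
\eta\,x^\top V_\lambda^{-1}x-\Delta_\phi(x)\le\eta d-\int\Delta_\phi\,d\lambda\qquad\text{for all }x\in\cX.
\]
\end{lemma}
\begin{proof}
Maximize $\eta\log\det V-b$ over the pairs $(V,b)$ in the convex hull of $\{(xx^\top,\Delta_\phi(x)):x\in\cX\}$. This hull is compact. The objective is upper semicontinuous, and it is finite somewhere because $\cX$ spans $\Real^d$. So a maximizer exists and has the form $(V_\lambda,\int\Delta_\phi\,d\lambda)$ for a design $\lambda$. The derivative from the maximizer towards $(xx^\top,\Delta_\phi(x))$ is nonpositive, which is the claim.
\end{proof}

\begin{lemma}[Range of $\Gamma_n$]
\label{lem:range}
We have $\sqrt{d/(2\pi)}\le\gamma(0)\le\Gamma_n\le d$. If $\cX$ lies in a centered ellipsoid $\mathcal E$ and $\operatorname{vol}(\operatorname{conv}\cX)=v^d\operatorname{vol}(\mathcal E)$ with $v>0$, then $\gamma(0)\ge\sqrt{2/\pi}\,vd$.
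\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:design} with $\eta=1/2$. Since $x^\top V_\lambda^{-1/2}g\le\frac12x^\top V_\lambda^{-1}x+\frac12\norm{g}_2^2$,
\[
h(\phi+V_\lambda^{-1/2}g)-h(\phi)=\max_x\{x^\top V_\lambda^{-1/2}g-\Delta_\phi(x)\}\le\frac{d+\norm{g}_2^2}2-\int\Delta_\phi\,d\lambda.
\]
Taking expectations gives $\gamma(\phi)\le d$.

Now let $\lambda$ be any design, with mean $\bar x$, and write $V=V_\lambda$. Since $\bar x\bar x^\top\preceq V$, independent draws $x,y$ from $\lambda$ satisfy
\[
\E\norm{V^{-1/2}(x-y)}_2^2=2d-2\bar x^\top V^{-1}\bar x\ge2(d-1)\ge d.
\]
So some pair has $\norm{V^{-1/2}(x-y)}_2\ge\sqrt d$. The formula $\E\max\{a^\top g,b^\top g\}=\norm{a-b}_2/\sqrt{2\pi}$ gives $\E\,h(V^{-1/2}g)\ge\sqrt{d/(2\pi)}$.

The value $\gamma(0)$ is invariant under invertible linear maps, so for the last claim we may take $\mathcal E=B_2^d$. Then $(\det V)^{1/d}\le(\operatorname{tr}V)/d\le1/d$. Urysohn's inequality \citep[Chapter 1]{Pis} states that every convex body $K$ satisfies
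\[
\E\max_{x\in K}x^\top g\ge\big(\operatorname{vol}K/\operatorname{vol}B_2^d\big)^{1/d}\,\E\norm{g}_2.
\]
Apply it to $K=V^{-1/2}\operatorname{conv}\cX$ and use $\E\norm{g}_2\ge\E\norm{g}_1/\sqrt d=\sqrt{2d/\pi}$.
\end{proof}

\begin{lemma}[Small support]
\label{lem:round}
Let $\lambda$ be a design and $f$ a positive function on $\cX$. There is a nonnegative measure $\nu$ supported on at most $4(d+1)$ points of $\cX$ with $\int xx^\top d\nu\succeq V_\lambda$ and $\int f\,d\nu\le9\int f\,d\lambda$.
\end{lemma}
\begin{proof}
We use Theorem 3.1 of \citet{BSS} with their parameter equal to $4$. It says that if a finite sum $M=\sum_iv_iv_i^\top$ is positive definite on $\Real^m$, then there are weights $s_i\ge0$, at most $4m$ of them nonzero, with $M\preceq\sum_is_iv_iv_i^\top\preceq9M$. Apply this to the vectors $\sqrt{\lambda(x)/2}\,(x,\pm\sqrt{f(x)})\in\Real^{d+1}$, for which $M=\operatorname{diag}(V_\lambda,\int f\,d\lambda)$. Put $\nu(x)=\lambda(x)(s_{x,+}+s_{x,-})/2$. The two claims follow by comparing diagonal blocks.
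\end{proof}

The next lemma combines two policies at the price of a constant factor; see \citet{AMM} for related combination results. It uses the usual median trick, with confidence levels chosen as in \citet{Wang}.

\begin{lemma}[Union of two action sets]
\label{lem:union}
Let $\cX_1,\cX_2\subseteq\cX$ be nonempty and compact, let $G\ge1$, and write $v_i=\max_{x\in\cX_i}x^\top\theta$. Suppose that for each $i$ and each horizon $t$, some policy on $\cX_i$ has expected regret at most $G\sqrt t$ relative to $v_i$, for all $\theta\in\Theta$. Then for each $n$ some policy has expected regret at most $CG\sqrt n$ relative to $\max\{v_1,v_2\}$, for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Let $\eps=G/\sqrt n$. We may assume $\eps<1$. Let $\eps_j=2^j\eps$, and let $J$ be the least integer with $\eps_J\ge2$. For $j\le J$ put $t_j=\lceil(32G/\eps_j)^2\rceil$. Since $32G/\eps_j\ge8$, we have $t_j\le C4^{-j}n$.

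In phase $j=J,\dots,1$, make $2j+1$ independent runs of the horizon-$t_j$ policy on each set. Estimate $v_i$ by the median of the average observed rewards of the runs on $\cX_i$. If the two estimates differ by more than $2\eps_j$, stop the phases and select the set with the larger estimate. If this never happens, select $\cX_1$. Then run the horizon-$n$ policy on the selected set. Cutting this schedule off at round $n$ can only reduce the regret.

For the analysis, generate the runs of all phases in advance. The average observed reward of a run has expected distance at most $(G+1)/\sqrt{t_j}\le\eps_j/16$ from $v_i$. So it errs by more than $\eps_j$ with probability at most $1/16$, and the median does so with probability at most $2^{2j+1}16^{-j-1}=4^{-j}/8$. Let $k$ be the largest $j$ for which one of the two medians errs by more than $\eps_j$, with $k=0$ if there is none. Then $\E2^k\le C$.

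Consider a phase $j>k$ that is played. If it stops, it selects the better set. If it does not stop, then $|v_1-v_2|\le4\eps_j$. Also $|v_1-v_2|\le2\le\eps_J$ always. It follows that $|v_1-v_2|\le8\eps_{\max\{j,k\}}\le8\cdot2^k\eps_j$ for every phase $j$ that is played, and that $|v_1-v_2|\le8\eps_k$ if the worse set is selected. The expected regret is therefore at most
\[
\sum_{j=1}^J(2j+1)\Big(2G\sqrt{t_j}+8t_j\eps_j\,\E2^k\Big)+G\sqrt n+8n\eps\,\E2^k
\le CG\sqrt n\sum_{j\ge0}(2j+1)2^{-j},
\]
and the series converges.
\end{proof}

\subsection{Technical Lemmas for $\ell_p$ Balls}

In this subsection $1<p\le2$, and $q,L,W$ are as in Theorem~\ref{thm:main}. Note that $2\le L\le q$. The design in the next lemma explores along coordinate vectors, as the algorithm of \citet{BCL} does, with weights adapted to their gaps.

\begin{lemma}[Localized width of the $\ell_p$ ball]
\label{lem:width}
For $\cX=B_p^d$ and every $\phi\in\Real^d$ we have $\gamma(\phi)\le5W$.
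\end{lemma}
\begin{proof}
By sign symmetry, assume $\phi_i\ge0$ for all $i$. Let $r=\norm{\phi}_q$ and $\kappa=L/q\le1$. Then
\[
1-d^{-1/q}\le\min\{1,(\log d)/q\}\le\kappa,\qquad1-d^{-2/q}\le2\kappa.
\]
Let $\lambda$ put mass $\lambda_i=W/(d(W+r-\phi_i))\le1/d$ on each $e_i$, and the remaining mass on an action optimal for $\phi$. Since $\Delta_\phi(e_i)=r-\phi_i$, we have $\int\Delta_\phi\,d\lambda\le W$. Moreover $V_\lambda^{-1}\preceq\operatorname{diag}(\sigma_i^2)$, where
\[
\sigma_i^2=\frac1{\lambda_i}=\frac{W(W+r-\phi_i)}{L\,d^{2/q}}.
\]
By convexity of the norm, it suffices to prove $\E\norm{y}_q\le r+4W$ for $y_i=\phi_i+\sigma_ig_i$. We use the affine case of Gaussian hypercontractivity \citep{Nel}:
\begin{equation}
\label{eq:hyper}
\big(\E|a+\sigma g_1|^m\big)^{2/m}\le a^2+(m-1)\sigma^2\qquad(a,\sigma\in\Real,\ m\ge2).
\end{equation}

\emph{Case 1: $\kappa r\le W$.} The inequality $\sqrt{ab}\le a+b/4$, with $a=W+r-\phi_i$ and $b=Wg_i^2/L$, gives
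\[
|y_i|\le(1-d^{-1/q})\phi_i+d^{-1/q}\Big(W+r+\frac{Wg_i^2}{4L}\Big).
\]
By \eqref{eq:hyper} with $m=2L$,
\[
\E\norm{(g_i^2)_i}_q\le\E\norm{(g_i^2)_i}_L\le2Ld^{1/L}\le2eLd^{1/q},
\]
where the last step holds because $L=q$ or $L\ge\log d$. The triangle inequality gives $\E\norm{y}_q\le\kappa r+W+r+eW/2\le r+4W$.

\emph{Case 2: $\kappa r>W$.} Put $\rho=W/(\kappa r)<1$ and $b=\rho d^{-2/q}<1$. Since $r\phi_i\ge\phi_i^2$,
\[
\phi_i^2+q\sigma_i^2=\phi_i^2+br(W+r-\phi_i)\le(1-b)\phi_i^2+br(W+r).
\]
Jensen's inequality, \eqref{eq:hyper} with $m=q$, and the triangle inequality in $\ell_{q/2}$ give
\begin{align*}
\big(\E\norm{y}_q\big)^2&\le\norm{(\phi_i^2+q\sigma_i^2)_i}_{q/2}\le(1-b)r^2+\rho r(W+r)\\
&=r^2+\rho(1-d^{-2/q})r^2+\rho rW\le r^2+3rW.
\end{align*}
Thus $\E\norm{y}_q\le r+3W/2$.
\end{proof}

\begin{lemma}[Sampling coordinates]
\label{lem:sample}
Let $\norm{\theta}_q\le1$. Let $S$ contain each coordinate independently with probability $\alpha\in(0,1]$, and let $\theta_S$ be the restriction of $\theta$ to $S$. Then
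\[
\norm{\theta}_q-\E\max\{\norm{\theta}_\infty,\norm{\theta_S}_q\}\le\frac1q\log\frac2\alpha.
\]
\end{lemma}
\begin{proof}
Assume $\theta\ne0$ and discard its zero coordinates. Put $w_i=|\theta_i|^q/\norm{\theta}_q^q$, $w_*=\max_iw_i$, $Y=\sum_{i\in S}w_i$ and $Y_i=\sum_{j\in S\setminus\{i\}}w_j$. By independence,
\[
1\ge\E\sum_{i\in S}\frac{w_i}Y=\alpha\sum_iw_i\,\E\frac1{w_i+Y_i}\ge\alpha\,\E\frac1{w_*+Y}.
\]
So $M=\max\{w_*,Y\}\in(0,1]$ satisfies $\E[1/M]\le2/\alpha$. The quantity to be bounded is
\[
\norm{\theta}_q\,\E\big[1-M^{1/q}\big]\le\frac1q\,\E\log\frac1M\le\frac1q\log\E\frac1M\le\frac1q\log\frac2\alpha.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of information]
\label{lem:cost}
If $\norm{x}_p\le1$ and $D(x)=1-d^{-1/q}\norm{x}_1$, then $L\norm{x}_2^2\le20\,(1+qD(x))$.
\end{lemma}
\begin{proof}
We have $D(x)\ge0$ and $\norm{x}_2\le1$, which settles the case $q\le4$. Let $q>4$. Put $w_i=|x_i|^p$, $T=\{i:w_i>d^{-1/2}\}$ and $w=\sum_{i\in T}w_i$. Since $x_i^2=w_i^{2-2/q}\le w_i^{3/2}$,
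\begin{equation}
\label{eq:heavy}
L\norm{x}_2^2\le Lw+(2+\log d)\,d^{-1/4}\le Lw+3.
\end{equation}
For $i\in T$ we have $d^{-1/q}|x_i|=w_i(dw_i)^{-1/q}\le w_id^{-1/(2q)}$. For $i\notin T$, Young's inequality gives $d^{-1/q}|x_i|\le w_i+1/(qd)$. Summing over $i$,
\[
1-D(x)\le wd^{-1/(2q)}+1-w+1/q.
\]
Now use $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$, and $2+\log d\le4\log d$ for $d\ge2$:
\[
1+qD(x)\ge wq\big(1-d^{-1/(2q)}\big)\ge\frac w4\min\{q,\log d\}\ge\frac{Lw}{16}.
\]
Substituting this into \eqref{eq:heavy} proves the lemma.
\end{proof}

\end{document}
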